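# PROGRAMMING UNDER UNCERTAINTY WITH LIMITED MEMORY: THE COMPLEXITY OF THE SOLUTION SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wets proved that a multi-stage linear program with independent random right-hand sides has a polyhedral solution set. We determine how hard it is to decide feasibility when each recourse decision must be a function of the last $\mu$ observations. The data are rational, each observation ranges over one fixed parabolic segment in the plane, and the constraints must hold exactly. For $\mu=1,2,3,4,\dots$ the problem is complete for coNP, EXPTIME, coNEXPTIME, 2-EXPTIME, $\dots$. Thus *two more periods of memory cost exactly one more exponential*. With $\mu$ as part of the input, the problem is decidable but not in elementary time. The solution set is still a polyhedron, but its number of facets can be a tower of $\lfloor\mu/2\rfloor+1$ exponentials, and this height is sharp. For every finite set of remembered lags that is not an arithmetic progression, feasibility is undecidable.

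## 1. Introduction.

We consider linear programs under uncertainty whose constraints have the form

$$
(1)\qquad Tx+\sum_{t=1}^{\tau}W_ty^t\ \ge\ h+\sum_{t=1}^{\tau}H_t\xi^t,\qquad y^t=y^t(\xi^{t-\lambda}:\lambda\in\Lambda,\ \lambda<t).
$$

The data are rational, and $\Lambda$ is a finite set of nonnegative integers, the remembered *lags*. The random vectors $\xi^t$ are independent, so the set of outcomes is the product of their supports.

The vector $x$ is chosen before anything is observed. The recourse $y^t$ is given by a rule, which may be any function of the observations indicated. It may not depend on other observations, even through earlier decisions. The main case is $\Lambda=\{0,\dots,\mu-1\}$, which we call *memory $\mu$*. The *solution set* $K$ consists of those $x$ for which some rules satisfy (1) at every outcome. The objective plays no part in its definition.

Unless otherwise stated, every $\xi^t$ has the support

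$$
\Pi=\{(s,v)\mid s^2\le v\le 1\}.
$$

Let $\mathrm{FEAS}(\Lambda)$ be the problem of deciding, from the data in (1), whether $K\ne\emptyset$. Put $\exp_0(N)=N$ and $\exp_{r+1}(N)=2^{\exp_r(N)}$. Let $\mathcal C_{2r}$ be the class of languages decidable in deterministic time $\exp_r(\mathrm{poly})$. Let $\mathcal C_{2r+1}$ consist of the complements of the languages accepted in nondeterministic time $\exp_r(\mathrm{poly})$.

Our main result (Theorem 1) is that $\mathrm{FEAS}(\Lambda)$ is $\mathcal C_\mu$-complete when $\Lambda$ is an arithmetic progression with $\mu\ge1$ elements:

| $\mu$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\mathcal C_\mu$ | coNP | EXPTIME | coNEXPTIME | 2-EXPTIME | co-2-NEXPTIME | 3-EXPTIME |

For $\Lambda=\emptyset$ the problem is in P. For every other $\Lambda$, such as $\{0,1,3\}$, it is undecidable (Theorem 3). These results concern exact feasibility. They say nothing about rules that may violate (1) by a prescribed tolerance.

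Wets [13] treated unlimited memory. He obtained the constraints induced on $x$ by eliminating the stages backward with polar matrices; see also Zhen, den Hertog and Sim [15]. That elimination creates no new variables, so it takes at most doubly exponential time whatever the horizon. A memory of six periods is therefore provably harder than unlimited memory.

Restricting the information used by a rule is a familiar way to simplify a program [2]. Guigues, Juditsky and Nemirovski [6] study rules built from functions of $\mu$ consecutive observations. For fixed $\mu$ and explicitly listed finite supports, they obtain a linear program of polynomial size. The published lower bounds that we know for related recourse problems range from NP-hardness and #P-hardness to PSPACE-hardness [2], [4], [5], [7], [11].

Non-elementary complexity is known for discrete team games of unbounded duration (Peterson and Reif [10]). Our hard programs with memory $\mu$ are convex and have only $2\mu$ stages. Their construction borrows three devices:

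- the folding used to approximate a conic by a small linear program [3], [14];
- the succinct description of a computation [9, Chap. 20];
- the comparison of answers from two provers who cannot communicate [1], [10].

We show that, inside a linear program under uncertainty, these devices can be applied repeatedly to their own output.

In §2 we remove two periods of memory at the price of one exponential. In §3 we prove the converse. The two are combined in §4, and §5 treats the remaining sets of lags.

## 2. The solution set.

**2.1. Definitions and notation.** It is convenient to let each scalar decision have its own information.

DEFINITION. An *interval program* consists of independent *sources* $\xi^1,\dots,\xi^\tau$, finitely many scalar variables, and finitely many rational linear inequalities, called *rows*. Each variable has a *scope*, a possibly empty interval $[a,b]$ of indices, and is to be a function of $\xi^a,\dots,\xi^b$. The coordinates of $x$ are among the variables with empty scope. The solution set is defined as for (1).

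A *term* is a variable, a coordinate of a source $\xi^j$ (with scope $[j,j]$), or one of the constants $0,1$ (with empty scope). The *span* of a row is the least interval containing the scopes of its terms. The *length* of an interval is its number of elements.

A program has *width* $\ell$ if the scopes of its variables have length at most $\ell$. It is *local of width* $\ell$ if its spans also have length at most $\ell$. A local program of width $0$ is an ordinary system of linear inequalities. *Size* means length in bits. We use the standard facts on such systems found in [12].

Suppose $\Lambda$ is a progression with $\mu$ elements and difference $d$. List the periods by residue class modulo $d$, in increasing order within each class. Then (1) becomes an interval program of width $\mu$.

**2.2. Two operations.** The first operation is the dynamic programming step used in [6]. The second is the polar matrix construction of [13]. Both preserve the solution set for arbitrary nonempty supports.

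LEMMA 1. *Let a row have span $[a,b]$. Write it as $A+B\ge0$, where $A$ collects the terms whose scope contains $a$. Suppose these scopes lie in $[a,c]$, with $c<b$. Then the row may be replaced by*

$$
A\ge z,\qquad z+B\ge0,
$$

*where $z$ is a new variable with scope $[a+1,c]$. The new spans lie in $[a,c]$ and $[a+1,b]$.*

*Proof.* The new rows imply the old one. Conversely, given rules satisfying the old row, let $z$ be the infimum of $A$ over $\xi^a$. Since $B$ does not depend on $\xi^a$ and the outcomes form a product, $z\ge-B$. In particular $z$ is finite. ∎

LEMMA 2. *In a program of size $N$, let $y$ be the vector of the $D$ variables with a given nonempty scope $I$. Suppose that all rows containing them have span $I$, and write these rows as $Wy+g\ge0$. Let the rows of $W^*$ generate the extreme rays of $\{\pi\ge0\mid\pi W=0\}$. Then $y$ may be deleted and these rows replaced by $W^*g\ge0$. This takes time $N^{O(D+1)}$.*

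*Proof.* The vector $g$ depends only on the sources in $I$. Hence $y$ can be chosen separately at each value of those sources. By Farkas' lemma, a choice exists exactly when $W^*g\ge0$. An extreme ray has at most $D+1$ nonzero coordinates and is determined by their positions. It has a generator whose entries are subdeterminants of $W$, up to sign. ∎

**2.3. Induced constraints.** We now apply the two operations in an order that keeps new variables out of the next elimination.

PROPOSITION 1. *Fix $\mu$ and let $r=\lfloor\mu/2\rfloor$. From an interval program of width $\mu$ and size $N$, one can compute in time $\exp_r(\mathrm{poly}(N))$ a local program of width $\mu-2r$ with the same solution set.*

*Proof.* Suppose first that all variables have empty scope. In each row, written as $E\ge0$, replace the contribution of each source by its minimum over $\Pi$. These minima are rational and computable in polynomial time. This settles $\mu=0$.

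Let $\mu\ge1$. Whenever a span $[a,b]$ is longer than $\mu$, apply Lemma 1 with $c=a+\mu-1$. Each original row needs at most $\tau$ applications. In polynomial time we obtain a local program of width $\mu$.

Now take a local program of width $\ell\ge1$ and size $N'$, with $D$ variables whose scope has length $\ell$. Apply Lemma 2 to every interval of length $\ell$. Different intervals involve disjoint sets of rows, and no variable with a scope of length $\ell$ remains. If $\ell=1$, remove the sources as in the first paragraph. If $\ell\ge2$, apply Lemma 1 with $c=b-1$ to every row whose span $[a,b]$ has length $\ell$.

This step produces a local program of width $\ell-1$ in time $(N')^{O(D+1)}$. Every variable it creates has a scope of length $\ell-2$. Consequently a second step eliminates only variables that were present before the first, and there are at most $N'$ of them. Two steps together take time

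$$
\big((N')^{O(N')}\big)^{O(N')}=2^{\mathrm{poly}(N')}.
$$

Perform $r$ such pairs of steps. ∎

PROPOSITION 2. *Feasibility of local programs of width $1$ is in* coNP.

*Proof.* One more step of the preceding proof gives an equivalent linear system in at most $N$ unknowns, where $N$ is the size of the program. Each new row is determined by a source and a vector $\pi\ge0$ of polynomial size with $\pi W=0$. Conversely, every such vector gives a necessary condition. By Helly's theorem, an infeasible system has an infeasible subsystem of at most $N+1$ rows. These rows, with the vectors $\pi$ that produce them, form a certificate that can be checked in polynomial time. ∎

## 3. Trading size for memory.

**3.1. Bounded programs.** Our lower bounds use programs with few sources.

DEFINITION. A *$\mu$-program* is an interval program with exactly $\mu$ sources, in which every variable is confined to $[-1,1]$.

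All terms of a $\mu$-program thus take values in $[-1,1]$. We shall use the following property of a product set: a function that depends only on the coordinates in $I$, and also only on those in $J$, depends only on those in $I\cap J$.

LEMMA 3. *Let $\Lambda$ be a progression with $\mu$ elements. A $\mu$-program can be converted in polynomial time into a program (1) with the same solution set. For memory $\mu\ge1$, the result has $2\mu$ stages and each constraint links at most two consecutive stages, as in* [13].

*Proof.* The case $\mu=0$ is immediate. Let $\Lambda=\{0,\dots,\mu-1\}$ with $\mu\ge1$. Represent a variable with nonempty scope $[a,b]$ by copies at stages $b,\dots,a+\mu-1$, and require consecutive copies to be equal. The sets of periods seen by these stages have intersection $[a,b]$. So the common value can be any function of $\xi^a,\dots,\xi^b$, and nothing else. For an empty scope use stages $1,\dots,\mu+1$, for which the intersection is empty.

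Treat each coordinate of $\xi^j$, $j\le\mu$, as a variable with scope $[j,j]$, tied to its true value at stage $j$. Tie $x$ to its copy at stage $1$. Every variable now has a copy at stage $\mu$, and we impose all the rows on those copies.

For $\Lambda=\{\lambda,\lambda+d,\dots,\lambda+(\mu-1)d\}$, place source $j$ in period $dj$ and stage $j$ in period $\lambda+dj$. ∎

Boolean circuits can be written as rows. Give each gate a variable $\gamma$, and fix its value if the gate is a constant. For the negation of $\gamma'$, impose $\gamma+\gamma'=1$. For the conjunction of $\gamma'$ and $\gamma''$, impose

$$
(2)\qquad 0\le\gamma,\qquad \gamma\le\gamma',\qquad\gamma\le\gamma'',\qquad\gamma'+\gamma''\le1+\gamma .
$$

When the inputs are $0$ or $1$, these *gate rows* have exactly one solution, namely the true values of the gates.

**3.2. Reading a word from one observation.** Let $B\ge1$, $c_i=2^{-i}$ and $M=4^{B+1}$. To a source $(s,v)$ attach variables $g_i,\beta_i\in[0,1]$, for $1\le i\le B$. Use the abbreviations

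$$
e_0=s,\qquad e_i=g_i-c_i,\qquad \sigma=v-\sum_{i=1}^B(2c_ig_i-c_i^2),
$$

and impose the linear constraints

$$
(3)\qquad
\begin{gathered}
g_i\ge\pm e_{i-1},\qquad \sigma\ge0,\\
\beta_i\le M(g_i+e_{i-1}+\sigma),\qquad 1-\beta_i\le M(g_i-e_{i-1}+\sigma).
\end{gathered}
$$

The first line is a folding of the kind used in [3] and [14]. The size of (3) is polynomial in $B$.

LEMMA 4. (i) *At every point of $\Pi$, system (3) has a solution with $\beta\in\{0,1\}^B$.*

(ii) *For every $\nu\in\{0,1\}^B$ there is a point $\zeta_\nu=(s_\nu,s_\nu^2)$ of $\Pi$ at which every solution has $\beta=\nu$. There is no solution at $(s_\nu,v)$ if $v<s_\nu^2$.*

*Proof.* (i) Take $g_i=|e_{i-1}|$, which lies in $[0,1]$. Then $e_{i-1}^2=e_i^2+2c_ig_i-c_i^2$. Summing over $i$ gives

$$
(4)\qquad \sigma=v-s^2+e_B^2\ \ge\ e_B^2 .
$$

Put $\beta_i=1$ if $e_{i-1}\ge0$, and $\beta_i=0$ otherwise. It remains to check that $2g_i+\sigma\ge1/M=c_B^2/4$. This is clear if $g_i\ge c_B/2$. Otherwise, induction gives $|e_j|=c_j-g_i$ for $i\le j\le B$, and (4) gives $\sigma\ge c_B^2/4$.

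(ii) Let $\varepsilon_i=2\nu_i-1$. Starting from $\bar e_B=0$, define

$$
\bar g_i=\bar e_i+c_i,\qquad \bar e_{i-1}=\varepsilon_i\bar g_i\qquad(i=B,\dots,1).
$$

By induction $|\bar e_i|<c_i$, so every $\bar g_i$ is positive. Put $s_\nu=\bar e_0$. The summation that gave (4) shows that $\sum(2c_i\bar g_i-c_i^2)=s_\nu^2$.

Consider any solution of (3) at a point $(s_\nu,v)$. Put $\delta_i=e_i-\bar e_i$, so that $\delta_0=0$ and $\delta_i=g_i-\bar g_i$ for $i\ge1$. The numbers

$$
\eta_i=g_i-\varepsilon_ie_{i-1}=\delta_i-\varepsilon_i\delta_{i-1}
$$

are nonnegative. Since $\delta_0=\bar e_B=0$,

$$
\sum_i\bar g_i\eta_i=\sum_i(\bar g_i\delta_i-\bar e_{i-1}\delta_{i-1})=\sum_i(\bar g_i-\bar e_i)\delta_i=\sum_ic_i\delta_i .
$$

The definition of $\sigma$ now gives

$$
v-s_\nu^2=\sigma+2\sum_i\bar g_i\eta_i .
$$

Thus $v\ge s_\nu^2$. If equality holds, then $\sigma$ and all the $\eta_i$ vanish. The second line of (3) then forces $\beta=\nu$. ∎

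**3.3. Short rows.** We now consider families of programs $P_w$ indexed by words $w$. We always assume that the dimension of $x$ can be computed from $w$, in unary, in polynomial time.

LEMMA 5. *Let $P_w$ be a family of $\mu$-programs computable in exponential time. There is a family of $\mu$-programs with the same solution sets and the following properties.*

(i) *The terms are named by the words of $\{0,1\}^B$, where $B$ is a polynomial in $|w|$. From $w$ and a name, one can find in polynomial time which constant, source coordinate or coordinate of $x$ it denotes, or else the scope of the variable it denotes.*

(ii) *Apart from the bounds on the variables, every row reads $u_1+\dots+u_6\le u_7+\dots+u_{12}$, where the $u_i$ are terms. Given $w$, one can decide in polynomial time whether twelve names form a row.*

*Proof.* We first reduce to rows of the form $u_1+u_2\le u_3+u_4$. The equations $u'+u=0+0$ and $u''+u''=u+u'$ introduce the negative of a term and the mean of two terms. Give the new variables the scope $[1,\mu]$. Their values stay in $[-1,1]$.

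Write a given row as $\sum a_iu_i\ge0$, with integers $|a_i|<2^L$. Binary expansion expresses $2^{-L}\sum a_iu_i$ as a sum of quantities $\pm2^{-j}u_i$ with $j\ge1$. Each is obtained by negation and by taking means with $0$. Pad their number to a power of two with zeros, take means along a binary tree, and require the result to be nonnegative. This takes time polynomial in the size of $P_w$.

Name each variable by its scope and a serial number, and reserve names for the constants, the source coordinates and $x$. Names have polynomial length. Whether a quadruple $\rho$ of names is a row can be decided from $(w,\rho)$ in exponential time.

The computation table of this decision is a Boolean circuit of exponential size with constant inputs. The type and the predecessors of a gate can be found in polynomial time from $w$, $\rho$ and the index of the gate [9, Chap. 20]. For each $\rho$, introduce variables with empty scope for these gates, and let $o_\rho$ be the output.

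Replace the rows of the program by all the gate rows, together with

$$
u_1+u_2+4o_\rho\le u_3+u_4+4\qquad\text{for every quadruple }\rho=(u_1,u_2,u_3,u_4).
$$

The gate rows force $o_\rho=1$ if $\rho$ was a row, and $o_\rho=0$ otherwise. In the second case the displayed inequality is vacuous. So the solution set is unchanged.

Every row now has at most six terms on each side, and rows can be recognized in polynomial time. Pad the rows with the term $0$, and pad the names to a common length. Let unused names denote variables with empty scope. ∎

**3.4. Compression.** We can now prove the converse of Proposition 1. One new source, placed before the old ones, selects a row of the large program. Another, placed after them, selects a term. Only the selected values are ever written down.

PROPOSITION 3. *Let $P_w$ be a family of $\mu$-programs computable in exponential time. There is a family of $(\mu+2)$-programs, computable in polynomial time, with the same solution sets.*

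*Proof.* Take $P_w$ in the form given by Lemma 5. Write $\xi=(\xi^1,\dots,\xi^\mu)$, and write the empty scope as $[1,0]$.

Add sources $\xi^0$ and $\xi^{\mu+1}$. Attach to $\xi^0$ a system (3) with $12B$ bits, read as names $\nu_1,\dots,\nu_{12}$. Attach to $\xi^{\mu+1}$ a system with $B$ bits, read as a name $\nu$. The variables of each system have their own source as scope. Keep $x$, and introduce variables with the following scopes:

$$
\begin{aligned}
p_1,\dots,p_{12}&:\ [0,\mu], &\qquad p'_b&:\ [0,b] &&(0\le b\le\mu),\\
q&:\ [1,\mu+1], & q'_a&:\ [a,\mu+1] &&(1\le a\le\mu+1).
\end{aligned}
$$

Impose these conditions.

(a) If $\nu_i=\nu$, then $p_i=q$.

(b) If $(\nu_1,\dots,\nu_{12})$ is a row, then $p_1+\dots+p_6\le p_7+\dots+p_{12}$.

(c) If $\nu$ names a constant, a source coordinate or a coordinate of $x$, then $q$ equals that term.

(d) If $\nu$ names a variable with scope $[a,b]$, then $q=q'_a$.

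(e) If $\nu_1$ names a variable with scope $[a,b]$, then $p_1=p'_b$.

These amount to polynomially many implications "if $\Phi$, then $E\ge0$". Here $\Phi$ is a polynomial-time predicate of the names, and $E$ is a signed sum of at most twelve terms. Write the gate rows of a polynomial-size circuit for $\Phi$, using variables with scope $[0,\mu+1]$. If $\gamma$ is its output, impose $E\ge-12(1-\gamma)$. Whenever the bits are $0$ or $1$, these rows express exactly the implication. The new program is thus computable in polynomial time.

Suppose $x$ is feasible for $P_w$. Let $U_\nu(\xi)$ be the value of the term named $\nu$ under feasible rules. By Lemma 4(i), solve each system (3) with binary bits, as a function of its own source. Put

$$
p_i=U_{\nu_i}(\xi),\qquad q=U_\nu(\xi).
$$

Put $q'_a=U_\nu(\xi)$ if $\nu$ names a variable whose scope has left end $a$, and $q'_a=0$ otherwise. Put $p'_b=U_{\nu_1}(\xi)$ if $\nu_1$ names a variable whose scope has right end $b$, and $p'_b=0$ otherwise. These rules respect the scopes and satisfy (a)–(e).

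Conversely, take feasible rules for $x$ in the new program. Restrict $\xi^0$ and $\xi^{\mu+1}$ to the points given by Lemma 4(ii). We can then prescribe $(\nu_1,\dots,\nu_{12})$, $\xi$ and $\nu$ independently of one another.

Let $U_\nu(\xi)\in[-1,1]$ be the value of $q$ at $(\xi,\zeta_\nu)$. This is well defined because $q$ does not see $\xi^0$. Since $p_i$ does not see $\xi^{\mu+1}$, we may evaluate it with $\nu=\nu_i$. Condition (a) then gives $p_i=U_{\nu_i}(\xi)$ for every $i$.

By (b), the functions $U_\nu$ satisfy every row of $P_w$. By (c), they have the prescribed values on the constants, the sources and $x$. Finally, let $\nu$ name a variable with scope $[a,b]$. By (d), $U_\nu$ does not depend on $\xi^j$ for $j<a$. By (e), with $\nu_1=\nu$, it does not depend on $\xi^j$ for $j>b$. Hence the $U_\nu$ are feasible rules for $P_w$. ∎

The sources of the new program still range over $\Pi$, however large $P_w$ was. This allows the construction to be repeated.

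COROLLARY 1. *If a family of $\mu$-programs is computable in time $\exp_r(\mathrm{poly})$, then a family of $(\mu+2r)$-programs with the same solution sets is computable in polynomial time.*

*Proof.* Use induction on $r$, the case $r=0$ being trivial. Pad $w$ to a word $w'$ of length $2^{\mathrm{poly}(|w|)}$, from which $P_w$ is computable in time $\exp_{r-1}(\mathrm{poly}(|w'|))$. Assign a fixed program to words that are not such paddings. By induction, a $(\mu+2r-2)$-program with the same solution set is computable in time polynomial in $|w'|$. This time is exponential in $|w|$, so Proposition 3 applies. ∎

## 4. The hierarchy.

The bounds of §§2 and 3 meet at every level. Completeness refers to polynomial-time many-one reductions.

THEOREM 1. *Let $\Lambda$ be an arithmetic progression with $\mu\ge1$ elements, and let all supports be $\Pi$. Then $\mathrm{FEAS}(\Lambda)$ is $\mathcal C_\mu$-complete. The problem $\mathrm{FEAS}(\emptyset)$ is in* P.

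*Proof.* Let $r=\lfloor\mu/2\rfloor$. For even $\mu$, including $0$, Proposition 1 reduces the problem to linear programming in time $\exp_r(\mathrm{poly})$. For odd $\mu$, it reduces the problem in that time to the coNP problem of Proposition 2. This proves membership.

Let $L\in\mathcal C_\mu$. By Corollary 1 and Lemma 3, it suffices to compute in time $\exp_r(\mathrm{poly}(|w|))$ a $(\mu-2r)$-program that is feasible exactly when $w\in L$.

If $\mu=2r$, decide whether $w\in L$, and output a feasible or an infeasible $0$-program accordingly.

If $\mu=2r+1$, construct in the allowed time a circuit that accepts all its inputs exactly when $w\in L$. Its inputs are the choices of a nondeterministic machine for the complement of $L$. Attach a system (3) to a single source, feed the bits to the gate rows of this circuit, and require the output to be $1$. Give all variables the scope $[1,1]$. If the circuit accepts every input, the program is feasible by Lemma 4(i). If it rejects $\nu$, the rows have no solution at $\zeta_\nu$. ∎

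COROLLARY 2. *With supports $\Pi$ and the memory $\mu$ as part of the input, feasibility of (1) is decidable. For no fixed $r$ is it decidable in time $\exp_r(\mathrm{poly})$.*

*Proof.* The procedure of §2 works for every $\mu$. The second statement follows from Theorem 1 with $\mu=2r+2$ and the time hierarchy theorem [9]. ∎

Our constructions preserve the whole solution set, so they also determine how complicated it can be.

THEOREM 2. *Fix a progression $\Lambda$ with $\mu$ elements, and let $r=\lfloor\mu/2\rfloor$.*

(i) *For arbitrary nonempty supports, the solution set of a program (1) with data of size $N$ is defined by at most $\exp_{r+1}(\mathrm{poly}(N))$ linear inequalities.*

(ii) *For every $m$ there is a program (1), with supports $\Pi$ and size $\mathrm{poly}(m)$, whose solution set is a polygon with at least $\exp_{r+1}(m)$ edges.*

(iii) *Let $\mu=2r$, and let $K_w\subset[-1,1]^n$ be a family of sets, with $n$ computable in unary in polynomial time. The $K_w$ are the solution sets of programs (1) with supports $\Pi$, computable in polynomial time, if and only if they are the projections of rational linear systems computable in time $\exp_r(\mathrm{poly})$.*

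*Proof.* (i) The supports enter the proof of Proposition 1 only through the final minima. Use infima instead; if one is $-\infty$, the solution set is empty. Carry the procedure down to width $0$. For some $N'=\exp_r(\mathrm{poly}(N))$, the result has at most $N'$ unknowns and $2^{\mathrm{poly}(N')}$ rows. Projecting onto $x$ as in Lemma 2 gives at most $(2^{\mathrm{poly}(N')})^{N'+1}$ inequalities.

(ii) Regard (3) as a $0$-program with $x=(s,v)$ and $B=\exp_r(m)+1$. By Lemma 4, its solution set is a polygon that contains $\Pi$ and has the $2^B$ distinct points $\zeta_\nu$ on its boundary. No three of them are collinear, so there are at least $2^{B-1}$ edges. Apply Corollary 1 with $m$ written in unary, add an unused source if $\mu$ is odd, and apply Lemma 3.

(iii) Necessity follows from Proposition 1. For sufficiency, consider a linear system of size $N'$ projecting onto $K_w$. By Cramer's rule, every $x\in K_w$ extends to a solution with coordinates bounded by $2^{\mathrm{poly}(N')}$. Rescaling the auxiliary unknowns therefore gives a $0$-program for $K_w$. Apply Corollary 1 and Lemma 3. ∎

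*Remark 1.* The lower bounds in Theorem 1 and Theorem 2(ii) also hold when every support is the unit disc. Only Lemma 4 needs a counterpart. For a point $(a_1,a_2)$ of the disc, put $\omega=(1+a_1)/2$, $s=a_2/2$ and $v=1-\omega$, so that $s^2\le\omega v$. In (3) replace $M$ by $16M$, and use

$$
e_i=g_i-\omega c_i,\qquad \sigma=v-\sum(2c_ig_i-\omega c_i^2).
$$

The choice $g_i=|e_{i-1}|$ gives $g_i\le\max(|s|,\omega)$. If $\omega\ge1/16$, division by $\omega$ in the proof of Lemma 4(i) gives $\sigma\ge0$ and $2g_i+\sigma\ge\omega/M$. If $\omega<1/16$, then $g_i\le1/4$ and $\sigma\ge7/16$. So a binary solution always exists. The word $\nu$ is forced, as before, at $(\omega,s,v)=(1,s_\nu,s_\nu^2)/(1+s_\nu^2)$.

## 5. Memory with gaps.

In this section $\Lambda$ is a nonempty finite set that is not an arithmetic progression. We show that the stages then see the sources in a cyclic pattern, and that such a pattern can be forced to multiply.

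LEMMA 6. *For $k=3$ or $k=4$, there are periods $j_i$, $i\in\mathbb Z/k$, such that for each $i$ some stage sees $j_i$ and $j_{i+1}$ and none of the other $k-2$.*

*Proof.* Let $\Gamma=\max\Lambda-\Lambda$, so that $\min\Gamma=0$, and let $D=\max\Gamma$. The sets seen by late stages are the translates of $\Gamma$. It suffices to find the pattern among all translates and then shift it to the right.

If $\Gamma$ contained every positive difference of its elements, it would consist of the multiples of its least positive element up to $D$. So some difference $j$, with $0<j<D$, is not in $\Gamma$.

Suppose $D-j$ is also a difference, and take the points $0,j,D$. The only translate containing $0$ and $D$ is $\Gamma$, which omits $j$. Hence a translate containing $0$ and $j$ omits $D$, and one containing $j$ and $D$ omits $0$.

Otherwise take $0,j,j+D,D$, in this cyclic order. Consecutive points lie in a common translate. Opposite points do not, since neither $j+D$ nor $D-j$ is a difference. ∎

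Write $(s_i,v_i)$ for the observation of period $j_i$. No other observation will occur in our rows, so the others may be frozen at arbitrary values. We thus have at our disposal variables that depend on sources $i$ and $i+1$ only.

Let $p_i\in[-1,1]$ be such a variable. Consider a quadratic polynomial $f$ in the $s_i$ whose mixed monomials have the form $s_is_{i+1}$. Its usual linearization $[f]$ is obtained by writing $v_i$ for $s_i^2$ and $p_i$ for $s_is_{i+1}$. If $f$ is nonnegative on $\mathbb R^k$, each $s_i^2$ has a nonnegative coefficient. For such $f$,

$$
(5)\qquad [f]\ge f\quad\text{on }\Pi^k,\qquad\text{provided that }p_i=s_is_{i+1}\text{ for all } i.
$$

Let $m=k-1$. For each $i$, each sign, and all integers $n_1,\dots,n_{m-1}\in[-8,8]$, put

$$
t_0=8s_{i+1},\qquad t_l=s_{i+1+l}+n_l\quad(0<l<m),\qquad t_m=\pm8s_i,
$$

and impose

$$
(6)\qquad \Big[\,m\sum_{l=1}^m(t_l-t_{l-1})^2-(t_m-t_0)^2\Big]\ge0 .
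$$

LEMMA 7. *The rules $p_i=s_is_{i+1}$ satisfy (6). Any rules satisfying (6) agree with them when all sources lie on the arc $v=s^2$.*

*Proof.* The polynomial $f$ in (6) is nonnegative by the Cauchy–Schwarz inequality. So the first statement follows from (5).

For the second, let $\delta\le2$ be the supremum of $|p_i-s_is_{i+1}|$ over all $i$ and all points of the arcs. Fix $s_i$, $s_{i+1}$ and the sign. Choose the integers $n_l$ and the other sources, on their arcs, so that $t_0,\dots,t_m$ is an arithmetic progression. Then $f=0$.

The mixed monomials of $f$ come from $2t_0t_m-2m\sum t_{l-1}t_l$. Hence

$$
0\le[f]-f\le\pm128\,(p_i-s_is_{i+1})+2m(14+m)\,\delta .
$$

Both signs are available and $m\le3$. It follows that $128\,\delta\le102\,\delta$, so $\delta=0$. ∎

THEOREM 3. *If the nonempty finite set $\Lambda$ is not an arithmetic progression, and all supports are $\Pi$, then $\mathrm{FEAS}(\Lambda)$ is undecidable.*

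*Proof.* It is undecidable whether a two-counter machine, started with both counters zero, reaches its halting state [8]. Represent the counter values $n,n'$ by $\theta=2^{-n}$ and $\theta'=2^{-n'}$. After inserting idle moves, we may assume that every move acts on the first counter and then exchanges the two:

$$
(q;\theta,\theta')\longrightarrow(q';\theta',\rho\theta).
$$

There are four kinds of move:

- an increment, with $\rho=1/2$;
- an idle move, with $\rho=1$;
- a decrement, with $\rho=2$, allowed when $\theta\le1/2$;
- a zero test, with $\rho=1$, allowed when $\theta=1$.

For each state $q$ and each $i$, introduce a variable $V_{q,i}\in[0,1]$ depending on sources $i$ and $i+1$. For a given move put

$$
Q_i=\begin{cases}(s_{i+2}-\rho s_i)^2,&k=3,\\ (s_{i+2}-s_{i+3})^2+(s_{i+3}-\rho s_i)^2,&k=4.\end{cases}
$$

Put $Z_i=(1-s_i)^2$ for a zero test, and $Z_i=0$ for the other moves. In addition to (6), impose for all $i$ and all moves

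$$
(7)\qquad V_{q',i+1}\le8\big(V_{q,i}+[Q_i+Z_i]\big),
$$

$$
(8)\qquad V_{\mathrm{start},i}\le\big[(1-s_i)^2+(1-s_{i+1})^2\big],\qquad V_{\mathrm{halt},i}\ge1 .
$$

Suppose these rows are feasible, and keep the sources on their arcs. By Lemma 7 the brackets may be dropped. We claim that if $(q;\theta,\theta')$ is reachable, then $V_{q,i}=0$ at $(s_i,s_{i+1})=(\theta,\theta')$ for every $i$. For the initial configuration this follows from (8). It passes along each allowed move by (7), on setting the remaining $s_l$ equal to $\rho\theta$. By the last condition in (8), the machine does not halt.

Conversely, suppose the machine does not halt. Let $R_q$ be the set of pairs $(\theta,\theta')$ reachable in state $q$. Take $p_i=s_is_{i+1}$ and

$$
V_{q,i}=\min\{1,\ \operatorname{dist}((s_i,s_{i+1}),R_q)^2\},
$$

with value $1$ when $R_q$ is empty. Then (6) and (8) hold. By (5), it suffices to verify (7) without its brackets, and we may assume $V_{q,i}<1$.

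Take any $(\theta,\theta')\in R_q$, and put $\Delta=(s_i-\theta)^2+(s_{i+1}-\theta')^2$. Since $(s_{i+2}-\rho s_i)^2\le2Q_i$ and $\rho\le2$,

$$
(9)\qquad (s_{i+1}-\theta')^2+(s_{i+2}-\rho\theta)^2\le8\Delta+4Q_i .
$$

There are three cases.

- The move is allowed at $(\theta,\theta')$. Then $(\theta',\rho\theta)\in R_{q'}$, so the left side of (9) is at least $V_{q',i+1}$.
- The move is a forbidden decrement. Then $\rho\theta=2$, so the left side of (9) is at least $1$.
- The move is a forbidden zero test. Then $\theta\le1/2$, so $\Delta+Z_i\ge(1-\theta)^2/2\ge1/8$.

In every case $V_{q',i+1}\le8(\Delta+Q_i+Z_i)$. Taking the infimum over $R_q$ gives (7). Thus the program is feasible exactly when the machine does not halt. ∎

*Remark 2.* The three theorems are unchanged if the rules must be Borel measurable, or even continuous. For a progression, start from a solution of the final linear system and undo the operations of §2. In Lemma 2 choose the $y$ of least Euclidean norm, which depends continuously on $g$. This gives continuous rules for every $x\in K$. The rules exhibited in §5 are already continuous.
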